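# The number of optimality cuts needed in minimum risk problems with a convex first stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic linear programs in which the probability of exceeding a cost threshold is minimized. Recourse is complete and dual feasible, there are finitely many scenarios, and the first-stage set is a compact convex subset of $\mathbb R^d$. We ask how many optimality cuts the mixed-integer master problem of the L-shaped method must contain for its value to be within a relative gap $\delta$ of the minimal risk. Let $w$ be the minimal risk divided by the smallest scenario probability. For fixed $d$ and $0\le\delta\le 1/2$, the worst-case answer is shown to have the exact order $w\min\{w,1/\delta\}^{d-1}$. The upper bound involves no other feature of the scenarios or of the second stage. For $\delta=0$ and integer $w$, the worst case is determined within a factor $2d$. As a consequence, the algorithm of Riis and Schultz may need a number of iterations exponential in $d$ on instances of size polynomial in $d$.

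*Keywords:* Stochastic Programming; Minimum Risk; L-shaped Method; Optimality Cuts; Helly's Theorem.

# 1 Introduction

A decomposition method proves a lower bound by presenting a master problem that attains it. The smallest such master problem therefore limits what can be achieved by any rule for selecting cuts, deleting cuts or stabilizing the iterates. In this paper we determine its worst-case size for the minimum risk problem of Riis and Schultz [15].

Given scenarios $(h^s,T^s)$ with probabilities $\pi^s$ and a threshold $\phi$, the problem reads

$$MRP\qquad z^*=\min_{x\in X}\ \sum\big\{\pi^s : c^Tx+\Phi(h^s-T^sx)>\phi\big\},$$

where $\Phi(\tau)=\min\{q^Ty: Wy\ge\tau,\ y\ge0\}$ for $\tau\in\mathbb R^m$. We work under the following assumptions.

(A1) The set $U=\{u\in\mathbb R^m_+:W^Tu\le q\}$ is non-empty.

(A2) The system $Wy\ge\tau$, $y\ge 0$ is solvable for every $\tau\in\mathbb R^m$.

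(A3) The set $X\subseteq\mathbb R^d$ is non-empty, compact and convex.

(A4) There are finitely many scenarios $s=1,\dots,S$, all of positive probability.

Apart from convexity of $X$, these are the assumptions under which the algorithm in [15] is developed. By linear programming duality, (A1) and (A2) hold if and only if $U$ is a non-empty polytope, and then $\Phi(\tau)=\max_{u\in U}u^T\tau$.

A *cut* is a pair $(s,u)$ with $u\in U$, standing for the inequality

$$c^Tx+u^T(h^s-T^sx)\le\phi. \tag{1.1}$$

With $M$ sufficiently large, a finite set $Z$ of cuts defines the master problem

$$z(Z)=\min\Big\{\sum_{s=1}^S\pi^s\theta^s:\ c^Tx+u^T(h^s-T^sx)-\phi\le M\theta^s\ \ \forall (s,u)\in Z,\ \ x\in X,\ \theta\in\{0,1\}^S\Big\}.$$

We always have $z(Z)\le z^*$. Equality holds for the set $\bar Z$ of all cuts in which $u$ is a vertex of $U$. We call $Z$ a *$\delta$-certificate* if $z(Z)\ge(1-\delta)z^*$.

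The cuts in [15] are written with non-negative multipliers $(u,u_0)$ satisfying $W^Tu\le u_0q$. As $U$ is bounded, $u_0=0$ forces $u=0$, so every non-trivial cut of that kind is a positive multiple of (1.1). A dual vector, once generated, may also be imposed on all scenarios. To cover both ways of counting, our upper bounds count pairs $(s,u)$ and our lower bounds count distinct vectors $u$.

No cuts are needed if $z^*=0$. Otherwise we put

$$w=z^*/\min_s\pi^s\ \ge 1.$$

For equally likely scenarios, $w$ is the number of scenarios in which an optimal decision exceeds the threshold. Our main result is that, under (A1)–(A4), for fixed $d$ and $0\le\delta\le1/2$, the worst-case size of a smallest $\delta$-certificate has the exact order

$$w\,\min\{w,1/\delta\}^{d-1}. \tag{1.2}$$

Thus any fixed positive gap can be certified by $O(w)$ cuts, however large or badly conditioned the second stage may be, whereas closing the gap can require order $w^d$. For the expected value problem, by comparison, $S+d$ cuts always certify optimality, cf. Ruszczyński [16].

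Riis and Schultz prove finite termination of their algorithm from finiteness of the set of dual vertices. Related methods for chance constraints were developed by Luedtke [12], and we refer to Küçükyavuz and Jiang [11] for a survey. Basu et al. [2] bound the size of optimality certificates in convex mixed-integer minimization by a Helly number, which is exponential in the number of binary variables, here $S$.

The closest earlier results are combinatorial. For equal probabilities, Helly's theorem and the theorem of Bollobás [3] on critical hypergraphs give a $0$-certificate with $(d+1)\binom{w+d}{d+1}$ cuts, which is one power of $w$ too many. The tolerant Helly theorem of Montejano and Oliveros [13], combined with a bound of Tuza [17], shows that $O(w^d)$ scenarios suffice, but does not count the cuts they need. (See also Kim and Lew [10].) Edelsbrunner, Robison and Shen [5] enclose disjoint convex sets in the plane in non-overlapping polygons with linearly many sides. We know of no earlier result giving the dependence on $\delta$, which is the main part of (1.2).

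The paper proceeds as follows. Section 2 collects tools from convexity and probability. Section 3 treats exact certificates. In Section 4 the result of Section 3 is applied to a random sample in order to bound the size of certificates with a positive gap. Matching instances are constructed in Section 5, and Section 6 concludes.

# 2 Prerequisites

A *block* is a finite set of linear inequalities in $x\in\mathbb R^d$. A point *violates* a block if it violates at least one of its members. A *system* is a finite family $Z=(Z_i)_{i\in I}$ of blocks. Inequalities in different blocks are regarded as distinct, and $|Z|=\sum_i|Z_i|$. A *subsystem* $Y$ has blocks $Y_i\subseteq Z_i$. For $J\subseteq I$ we write $Z_J=(Z_i)_{i\in J}$, and we call $Z_J$ *feasible* if it has a solution in $X$. A set of cuts is viewed as a system with one block for each scenario.

Helly's theorem states that a finite family of convex subsets of a $j$-dimensional affine space with empty intersection contains at most $j+1$ sets with empty intersection. We also need the skew form of Bollobás' theorem, due to Frankl [6] and Kalai [9].

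**Proposition 2.1.** *Let $A_1,\dots,A_N$ and $D_1,\dots,D_N$ be sets with $|A_i|\le d$, $|D_i|\le k$ and $A_i\cap D_i=\emptyset$ for all $i$. If $A_i\cap D_j\ne\emptyset$ whenever $i<j$, then $N\le\binom{k+d}{d}$.*

If $Z_J$ is feasible, we denote by $\xi(J)$ its lexicographically smallest solution in $X$. The next fact is standard.

**Lemma 2.1.** *Assume (A3) and let $Z_J$ be feasible. Then there is a set $A\subseteq J$ with $|A|\le d$, called a basis of $J$, such that $\xi(R)=\xi(J)$ whenever $A\subseteq R\subseteq J$.*

*Proof.* Consider the solution sets in $X$ of the blocks in $J$, together with the convex set of points of $X$ that are lexicographically smaller than $\xi(J)$. These sets have empty intersection, and so have at most $d+1$ of them. The last set must be among those selected. The others give $A$ with $\xi(A)=\xi(J)$, and the claim follows by monotonicity. □

Let $\Lambda$ be a finite measure on a finite collection of blocks, and put

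$$V_\Lambda(x)=\Lambda\{B: x\text{ violates }B\}.$$

A *Poisson system of intensity $\Lambda$* contains, independently for each block $B$, a Poisson number of copies of $B$ with mean $\Lambda(B)$. Recall that if each copy is kept independently, with a probability depending only on $B$, then the kept copies and the rejected copies form independent Poisson systems. The following lemma is a version of the sampling argument of Clarkson and Shor [4].

**Lemma 2.2.** *Assume (A3), let $V_\Lambda\ge v$ on $X$ and let $0<r\le1$. Then a Poisson system of intensity $\Lambda$ is feasible with probability at most $r^{-d}e^{-(1-r)v}$.*

*Proof.* Colour each copy red with probability $r$ and blue otherwise. Let $\mathcal E$ be the event that the red system is feasible and its lexicographic minimum satisfies all blue blocks. Given a feasible red system, the number of blue blocks violated by that point is Poisson with mean at least $(1-r)v$. Hence $P(\mathcal E)\le e^{-(1-r)v}$.

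On the other hand, given that the whole system is feasible, a chosen basis is entirely red with probability at least $r^d$. In that case $\mathcal E$ occurs by Lemma 2.1. □

# 3 Exact certificates

For integers $k\ge0$ we put

$$K(k)=2d\binom{k+d}{d}.$$

An inequality $\gamma$ of a system $Z=(Z_i)_{i\in I}$ is called *$k$-critical* if there is a set $J\subseteq I$ with $|I\setminus J|\le k$ such that $Z_J$ is infeasible but becomes feasible when $\gamma$ is deleted. We count such inequalities by sweeping with a hyperplane. Sweeping goes back to Wegner [18], and its combination with Proposition 2.1 follows an idea of Alon and Kalai [1].

**Lemma 3.1.** *Assume (A3). Then every system has at most $K(k)$ inequalities that are $k$-critical.*

*Proof.* For each $k$-critical $\gamma$ choose a set $J_\gamma$ as in the definition, and a point $x^\gamma\in X$ satisfying all inequalities of $Z_{J_\gamma}$ except $\gamma$. Let $t_\gamma$ be the first coordinate of $x^\gamma$.

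By Helly's theorem in the hyperplane $\{x_1=t_\gamma\}$, there is a set $H_\gamma$ of at most $d$ inequalities of $Z_{J_\gamma}$ with no solution in $X\cap\{x_1=t_\gamma\}$. Since $x^\gamma$ lies in this slice, we have $\gamma\in H_\gamma$. The solution set of $H_\gamma$ in $X$ is convex, so it is contained in $\{x_1<t_\gamma\}$ or in $\{x_1>t_\gamma\}$. By symmetry it suffices to show that the first case occurs for at most $d\binom{k+d}{d}$ inequalities.

List these inequalities. Repeatedly select a listed $\gamma$ with smallest $t_\gamma$ and remove all members of $H_\gamma$ from the list. Each step removes at most $d$ entries. The selected inequalities $\gamma_1,\dots,\gamma_N$ satisfy

$$t_{\gamma_i}\le t_{\gamma_j}\quad\text{and}\quad\gamma_j\notin H_{\gamma_i}\qquad\text{for } i<j.$$

Let $A_i$ be the set of indices of the blocks represented in $H_{\gamma_i}$, and let $D_i=I\setminus J_{\gamma_i}$. Then $|A_i|\le d$, $|D_i|\le k$ and $A_i\cap D_i=\emptyset$. For $i<j$ the point $x^{\gamma_j}$ has first coordinate at least $t_{\gamma_i}$, so it violates a member of $H_{\gamma_i}$. That member differs from $\gamma_j$ and therefore belongs to a block outside $J_{\gamma_j}$. Thus $A_i\cap D_j\neq\emptyset$, and Proposition 2.1 gives $N\le\binom{k+d}{d}$. □

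**Corollary 3.1.** *Assume (A3) and let $k\ge0$ be an integer. Then every system $Z=(Z_i)_{i\in I}$ has a subsystem $Y$ with $|Y|\le K(k)$ such that, for all $J\subseteq I$ with $|I\setminus J|\le k$, feasibility of $Y_J$ implies feasibility of $Z_J$.*

*Proof.* Take an inclusion-minimal subsystem $Y$ for which the implication holds. Every inequality of $Y$ is then $k$-critical in $Y$. □

From now on we use the weights $a_s=\pi^s/\min_{s'}\pi^{s'}\ge1$. We write $a(J)=\sum_{s\in J}a_s$ and $J^c=\{1,\dots,S\}\setminus J$. For any set of cuts $Z$ we have

$$z(Z)/\min_s\pi^s=\min\{a(J^c): Z_J\text{ is feasible}\}, \tag{3.1}$$

and for $Z=\bar Z$ this number equals $w$.

**Proposition 3.1.** *Assume (A1)–(A4) and $z^*>0$. Then every inclusion-minimal $0$-certificate has at most $2d\binom{\lceil w\rceil+d-1}{d}$ cuts.*

*Proof.* Let $\gamma$ belong to such a certificate $Z$. By minimality and (3.1), deleting $\gamma$ makes some $Z_J$ with $a(J^c)<w$ feasible, while $Z_J$ itself is infeasible. As $|J^c|\le a(J^c)<w$, the cut $\gamma$ is $(\lceil w\rceil-1)$-critical. Now apply Lemma 3.1. □

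In particular, deleting redundant cuts from a final master problem, in any order, always leads to this bound.

**Remark 3.1.** If some probabilities are very small, a bound in terms of $S$ is preferable. For each non-empty set $A$ of at most $d$ scenarios, keep at most $d+1$ cuts showing that $\bar Z_A$ is infeasible, or else at most $2d$ cuts determining the minimum and the maximum of $x_1$ over its solutions, cf. Lemma 2.1. Suppose $x\in X$ satisfies the kept cuts of the scenarios in $J$. Then any $d$ or fewer blocks of $\bar Z_J$ have a common solution with the same first coordinate as $x$, so $\bar Z_J$ is feasible by Helly's theorem. Hence at most $2d\sum_{j=1}^d\binom Sj$ cuts form a $0$-certificate for all probability vectors simultaneously.

# 4 Certificates with a relative gap

We first construct a certificate in which the cuts of each scenario are chosen at random, and afterwards remove the randomness.

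A *fractional system* $\rho$ consists of a probability distribution $\rho_s$ on the subsets of $\bar Z_s$ for each scenario $s$. It defines the measure $\Lambda=\sum_sa_s\rho_s$ on blocks. Its value and its size are

$$v(\rho)=\min_{x\in X}V_\Lambda(x),\qquad n(\rho)=\sum_B\Lambda(B)\,|B|.$$

Clearly $v(\rho)\le w$, with equality if each $\rho_s$ is concentrated on $\bar Z_s$.

Suppose that a price $\kappa$ is charged for each cut and that $v(\rho)-\kappa n(\rho)$ is maximized. The central lemma states that, for fixed $d$, only an amount of order $w\kappa^{1/d}$ is then spent on cuts. The reason is that every cut worth its price is the only cut of its block to exclude certain minimizers of $V_\Lambda$. If there were too many such cuts, Corollary 3.1 would allow most of them to be removed from a random sample, and this would reveal a point better than the minimizers.

**Lemma 4.1.** *Assume (A1)–(A4) and $z^*>0$. Let $k$ be a positive integer, let $\kappa=1/K(2k)$ and let $\rho$ maximize $v(\rho)-\kappa n(\rho)$. Then*

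$$\kappa\, n(\rho)\le\frac{3(d+2)\,w}{k}.$$

*Proof.* Write $v=v(\rho)$ and $n=n(\rho)$. Choosing only empty blocks gives the objective value zero, so $v\ge\kappa n$, and we may assume $v>0$.

*Step 1: Duality.* Choose a finite set $X_0\subseteq X$ containing one point for each pattern of violated cuts of $\bar Z$ that occurs in $X$. The objective is the minimum, over probability measures $\lambda$ on $X_0$, of

$$\sum_s a_s\sum_{B\subseteq\bar Z_s}\rho_s(B)\Big[\lambda\{x: x\text{ violates }B\}-\kappa|B|\Big].$$

By the minimax theorem there is a $\lambda$ such that $(\rho,\lambda)$ is a saddle point. Consequently

$$V_\Lambda(x)=v\qquad\text{whenever }\lambda(x)>0, \tag{4.1}$$

and every $B$ with $\rho_s(B)>0$ maximizes the bracket among the subsets of $\bar Z_s$. Only such blocks are considered below.

For $\gamma\in B$, let $E(B,\gamma)$ be the set of points in $X_0$ that violate $\gamma$ and no other member of $B$. Comparing $B$ with $B\setminus\{\gamma\}$ gives $\lambda(E(B,\gamma))\ge\kappa$. For fixed $B$ these sets are disjoint, so we may define

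$$g(x,B)=\begin{cases}\kappa/\lambda(E(B,\gamma))&\text{if }x\in E(B,\gamma)\text{ for some }\gamma\in B,\\ 0&\text{otherwise,}\end{cases}\qquad G(x)=\sum_B\Lambda(B)\,g(x,B).$$

Then $0\le g\le1$ and

$$\sum_{x\in E(B,\gamma)}\lambda(x)g(x,B)=\kappa,\qquad\sum_x\lambda(x)G(x)=\kappa n. \tag{4.2}$$

*Step 2: Sampling.* Put $\sigma=k/v$ and let $\mathcal N$ be a Poisson system of intensity $\sigma\Lambda$. Fix $x$ with $\lambda(x)>0$. Mark each copy of $B$ in $\mathcal N$ independently with probability $g(x,B)$. Let $\mathcal N^x$ consist of the copies that are satisfied by $x$ or are marked. Let $\Delta_x$ be the least number of copies whose deletion makes $\mathcal N^x$ feasible. We estimate $\mathbb E\Delta_x$ from both sides.

*Step 3: The lower estimate.* The system $\mathcal N^x$ is Poisson with intensity $\sigma\Lambda_x$, where $\Lambda_x(B)=\Lambda(B)$ if $x$ satisfies $B$, and $\Lambda_x(B)=g(x,B)\Lambda(B)$ otherwise. By (4.1), the non-negative measure $\Lambda-\Lambda_x$ has total mass $v-G(x)$. Therefore

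$$V_{\Lambda_x}(x')\ge V_\Lambda(x')-\big(v-G(x)\big)\ge G(x)\qquad\text{for all }x'\in X.$$

Delete each copy in $\mathcal N^x$ independently with probability $1/2$. Given $\mathcal N^x$, the result is feasible with probability at least $2^{-\Delta_x}$. Unconditionally it is a Poisson system of intensity $\sigma\Lambda_x/2$. Jensen's inequality and Lemma 2.2 with $r=1/2$ now yield

$$2^{-\mathbb E\Delta_x}\le\mathbb E\,2^{-\Delta_x}\le2^de^{-\sigma G(x)/4}.$$

Since $4\ln2<3$, we obtain

$$\sigma G(x)\le3\,(\mathbb E\Delta_x+d). \tag{4.3}$$

*Step 4: The upper estimate.* Apply Corollary 3.1 to $\mathcal N$ with parameter $2k$. This gives a subsystem $Y$ with $|Y|\le K(2k)$, which depends on $\mathcal N$ but neither on $x$ nor on the marks.

In a marked copy, $x$ violates exactly one inequality. Let $\beta_x$ be the number of marked copies for which this inequality belongs to $Y$. By (4.2),

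$$\sum_x\lambda(x)\,\mathbb E[\beta_x\mid\mathcal N]=\kappa|Y|\le1. \tag{4.4}$$

Let $N_x$ be the number of copies in $\mathcal N$ violated by $x$. By (4.1) it is Poisson with mean $k$.

Suppose $N_x\le2k$, and let $J$ index what remains of $\mathcal N^x$ after the copies counted by $\beta_x$ are deleted. Then $J$ omits at most $2k$ copies of $\mathcal N$, and $x$ satisfies $Y_J$. Hence $\mathcal N_J$ is feasible, and $\Delta_x\le\beta_x$.

If $N_x>2k$ we use $\Delta_x\le N_x$, which holds because $x$ satisfies all unmarked copies in $\mathcal N^x$. By Chebyshev's inequality,

$$\mathbb E\big[N_x\mathbf 1_{\{N_x>2k\}}\big]=k\,P(N_x\ge2k)\le1.$$

Thus $\mathbb E\Delta_x\le\mathbb E\beta_x+1$, and (4.4) gives $\sum_x\lambda(x)\mathbb E\Delta_x\le2$.

Finally, we average (4.3) with respect to $\lambda$ and use (4.2) to get $\sigma\kappa n\le3(d+2)$. As $\sigma=k/v\ge k/w$, the lemma follows. □

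Raising the price gradually from zero turns this bound on the amount spent into a bound on the value lost.

**Lemma 4.2.** *Assume (A1)–(A4) and $z^*>0$, and let $0<\delta<1$. Then there is a fractional system $\rho$ with*

$$v(\rho)\ge(1-\delta/2)\,w\qquad\text{and}\qquad n(\rho)\le\tfrac12(320d)^d\,w\,\delta^{-(d-1)}.$$

*Proof.* Put $\kappa_j=1/K(2j)$. Let $\rho^j$ maximize $v(\rho)-\kappa_jn(\rho)$, and denote the maximum by $F_j$. Since $w\ge F_j\ge w-\kappa_j\sum_sa_s|\bar Z_s|$, we have $F_j\to w$. For $j\ge d$,

$$\frac{\kappa_j}{\kappa_{j+1}}=\Big(1+\frac d{2j+1}\Big)\Big(1+\frac d{2j+2}\Big)\le1+\frac{2d}{j}.$$

Evaluating the $j$th objective at $\rho^{j+1}$ and using Lemma 4.1, we find

$$F_j\ge F_{j+1}-\Big(\frac{\kappa_j}{\kappa_{j+1}}-1\Big)\kappa_{j+1}n(\rho^{j+1})\ge F_{j+1}-\frac{6d(d+2)\,w}{j(j+1)}.$$

Take $k=\lceil12d(d+2)/\delta\rceil$ and sum over $j\ge k$. This gives

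$$v(\rho^k)\ge F_k\ge w-\frac{6d(d+2)\,w}{k}\ge(1-\delta/2)\,w.$$

As $d\le k\le39d^2/\delta$, we have $K(2k)\le2d(3ek/d)^d$ and $3ek/d\le320d/\delta$. Lemma 4.1 therefore gives

$$n(\rho^k)\le\frac{3(d+2)\,w\,K(2k)}{k}\le18e(d+2)\,w\Big(\frac{3ek}{d}\Big)^{d-1}\le160d\,w\Big(\frac{320d}{\delta}\Big)^{d-1},$$

as claimed. □

It remains to pass to an ordinary set of cuts. We use randomized rounding, cf. Raghavan and Thompson [14], followed by a repair step based on Corollary 3.1. The repair step allows us to avoid a logarithmic loss.

**Proposition 4.1.** *Assume (A1)–(A4) and $z^*>0$, and let $0<\delta<1$. Then there is a $\delta$-certificate contained in $\bar Z$ with at most*

$$(320d)^d\,w\,\delta^{-(d-1)}$$

*cuts.*

*Proof.* Take $\rho$ from Lemma 4.2, with measure $\Lambda$, value $v$ and size $n$. Independently for each $s$, let $N_s$ be a Poisson variable of mean $a_s\ln2$ conditioned to be positive, and let $Z_s$ be the union of $N_s$ independent draws from $\rho_s$. Since $\mathbb EN_s=a_s\ln2/(1-2^{-a_s})\le2a_s\ln2$, we have

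$$\mathbb E|Z|\le1.4\,n. \tag{4.5}$$

Independently of this, let $R$ be a random set containing each scenario $s$ independently with probability $1-2^{-a_s}\ge1/2$. The draws belonging to scenarios in $R$ then form a Poisson system of intensity $(\ln2)\Lambda$. Lemma 2.2 with $r=1/w$, together with $v\le w$, gives

$$P(Z_R\text{ is feasible})\le2w^d\,2^{-v}.$$

Given $Z$, let $\mathcal J$ be the family of inclusion-maximal sets $J$ for which $Z_J$ is feasible, and choose a basis $A_J$ of each. If $A_J\subseteq R\subseteq J$, then $Z_R$ is feasible and $\xi(R)=\xi(J)$. By maximality, $J$ consists of all scenarios whose blocks are satisfied by $\xi(J)$. Hence these events are disjoint for different $J\in\mathcal J$. Each has conditional probability at least $2^{-d}2^{-a(J^c)}$, so that

$$\mathbb E\sum_{J\in\mathcal J}2^{-a(J^c)}\le2^{d+1}w^d\,2^{-v}. \tag{4.6}$$

We now repair $Z$. Put $t=(1-\delta)w$ and $f_J=t-a(J^c)$. For each $J\in\mathcal J$ with $f_J>0$, apply Corollary 3.1 to the system $\bar Z_J$ with parameter $\lceil f_J\rceil-1$, and add the resulting cuts. Let $Z'$ be the enlarged set. The number of cuts added for $J$ is at most $K(\lceil f_J\rceil-1)\le d\,2^{d+1}2^{f_J}$. By (4.6) and $v-t\ge\delta w/2$, the expected total number added is at most

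$$d\,4^{d+1}w^d\,2^{-\delta w/2}\le2(8d)^d\,w\,\delta^{-(d-1)}. \tag{4.7}$$

Here we used that $\zeta^{d-1}2^{-\zeta/2}\le(2d)^{d-1}$ for all $\zeta>0$, with $\zeta=\delta w$.

We claim that $Z'$ is always a $\delta$-certificate. Otherwise, by (3.1), $Z'_I$ is feasible for some set $I$ of scenarios with $a(I^c)<t$. Then $Z_I$ is feasible, so $I\subseteq J$ for some $J\in\mathcal J$, and

$$0\le|J\setminus I|\le a(I^c)-a(J^c)<f_J.$$

Thus cuts were added for $J$, and $I$ omits at most $\lceil f_J\rceil-1$ members of $J$. By the choice of those cuts, $\bar Z_I$ is feasible. This gives $w\le a(I^c)<t$, a contradiction.

By (4.5), (4.7) and Lemma 4.2, the expected size of $Z'$ is at most

$$\big(0.7\,(320d)^d+2(8d)^d\big)\,w\,\delta^{-(d-1)}\le(320d)^d\,w\,\delta^{-(d-1)}.$$

Some realization is no larger than this. □

# 5 Lower bounds

We construct instances with many optimal decisions, each of which exceeds the threshold very slightly in certain scenarios. No cut can detect more than one of these small excesses. The same principle underlies the outer approximation example of Hijazi, Bonami and Ouorou [7] and the hiding sets of Kaibel and Weltge [8].

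**Proposition 5.1.** *For all positive integers $d$, $k$ and $L$ there is an instance satisfying (A1)–(A4) with the following properties.*

*(a) There are at most $(d+1)kL$ equally likely scenarios, and $w=kL$.*

*(b) Only the right-hand side is random, and $W$ is a $\{0,\pm1\}$-matrix with $O(dkL)$ rows and columns.*

*(c) For every $\delta\ge0$, every $\delta$-certificate involves at least $(1-\delta k)L\binom{k+d-1}{d}$ distinct dual vectors.*

*Proof.* Let $X=[1/k,1]^d$, $c=0$, $\phi=0$ and $\eta=1/(4k)$. The indices range over $1\le l\le L$, $1\le i\le d$ and $1\le b\le k$. Let $U$ be the polytope of non-negative vectors with coordinates $u_l$, $u_{lib}$ and $u'_i$ satisfying

$$\sum_bu_{lib}=u_l\quad\text{for all }l,i,\qquad\sum_lu_l+\sum_iu'_i=1.$$

Writing each equation as two inequalities defines $W$ and $q$, and (A1) and (A2) hold. The corresponding coordinates of $\tau=h-Tx$ are taken to be

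$$\tau_l=h_l,\qquad\tau_{lib}=2b-b^2x_i,\qquad\tau'_i=x_i+h'_i,$$

where only $h_l$ and $h'_i$ depend on the scenario. This gives (b), and

$$\Phi(\tau)=\max\Big\{\psi(x)+\max_lh_l,\ \max_i(x_i+h'_i)\Big\},\qquad\psi(x)=\sum_i\max_b\,(2b-b^2x_i).$$

For $p\in\{1,\dots,k\}^d$ put $x^p=(1/p_1,\dots,1/p_d)$ and $j(p)=\sum_i(k-p_i)$. The identity

$$2b-b^2/p_i=p_i-(b-p_i)^2/p_i \tag{5.1}$$

shows that $\psi(x^p)=dk-j(p)$. Since $\psi$ is non-increasing in each coordinate, $\psi\le dk$ on $X$.

We call $h_l=-dk-1$ and $h'_i=-2$ the default values. They make the corresponding terms of the maximum at most $-1$ on $X$. Each scenario differs from the default in one entry. For each $l$ we create a group consisting of the following scenarios.

1. For each $i$ and each $b\ge2$, a scenario with $h'_i=-1/b$. The threshold is exceeded in it exactly when $x_i>1/b$.
2. For each $j=0,\dots,k-1$, a scenario $(l,j)$ with $h_l=j+\eta-dk$. The threshold is exceeded in it exactly when $\psi(x)>dk-j-\eta$.

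All $S=L(d(k-1)+k)$ scenarios, counted with repetition, receive the same probability.

Let $x\in X$ and put $p_i=\lfloor1/x_i\rfloor$. In each group, $x$ exceeds the threshold in exactly $j(p)$ scenarios of the first kind. As $x\le x^p$, we have $\psi(x)\ge dk-j(p)$, so it also does so in all scenarios $(l,j)$ with $j\ge j(p)$. This makes at least $k$ scenarios per group. The number is exactly $k$ at the points $x^p$ with $j(p)\le k-1$, of which there are $\binom{k+d-1}{d}$. This proves (a).

For such a $p$, say that $u\in U$ *detects* $(l,p)$ if its cut for scenario $(l,j(p))$ is violated at $x^p$. In that case (5.1) gives

$$0<u^T\tau\le\eta u_l-(1-u_l)-\frac1k\sum_i\sum_{b\ne p_i}u_{lib}.$$

Hence $1-u_l<1/4$ and the double sum is less than $1/4$. It follows that $u_{lip_i}>1/2$ for all $i$. Since $\sum_{l,b}u_{lib}\le1$ for each $i$, a dual vector detects at most one pair $(l,p)$.

At $x^p$ the threshold is exceeded in exactly $kL$ scenarios, and a $\delta$-certificate must contain a violated cut for all but at most $\delta kL$ of them. So for each $p$, at least $L-\delta kL$ of the $L$ pairs $(l,p)$ are detected. Summing over $p$ proves (c). □

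**Remark 5.1.** As a count of inequalities, (c) remains true if each scenario may use arbitrary linear inequalities that are valid for the decisions meeting its threshold. Indeed, let $p\ne p'$ with $j(p)=j(p')=j$. Since $2b-b^2t\le1/t$ for $t>0$, the midpoint $\bar x$ of $x^p$ and $x^{p'}$ satisfies

$$\psi(\bar x)\le dk-j-\sum_i\frac{(p_i-p_i')^2}{2(p_i+p_i')}\le dk-j-\eta.$$

Thus $\bar x$ meets the threshold in scenario $(l,j)$, and no valid linear inequality for that scenario excludes both points.

For a positive integer $\bar w$, let $\Gamma_d(\bar w,\delta)$ be the largest size of a smallest $\delta$-certificate, taken over all instances satisfying (A1)–(A4) with $w\le\bar w$. We read $1/0$ as $\infty$. Our main result can now be stated precisely.

**Corollary 5.1.** *For all positive integers $d$ and $\bar w$ and all $0\le\delta\le1/2$,*

$$\frac1{4^d\,d!}\ \le\ \frac{\Gamma_d(\bar w,\delta)}{\bar w\,\min\{\bar w,1/\delta\}^{d-1}}\ \le\ (320d)^d.$$

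*Moreover,*

$$\binom{\bar w+d-1}{d}\le\Gamma_d(\bar w,0)\le2d\binom{\bar w+d-1}{d}.$$

*The same bounds hold if distinct dual vectors are counted instead of cuts.*

*Proof.* The second statement follows from Proposition 3.1 and from Proposition 5.1 with $k=\bar w$ and $L=1$. As $\binom{\bar w+d-1}{d}\le\bar w^d$, Propositions 3.1 and 4.1 give the upper bound in the first statement.

For the lower bound take $k=\min\{\bar w,\lfloor1/(2\delta)\rfloor\}$ and $L=\lfloor\bar w/k\rfloor$. Then $kL\le\bar w$, $\delta k\le1/2$, $L\ge\bar w/(2k)$ and $k\ge\frac14\min\{\bar w,1/\delta\}$. Since $\binom{k+d-1}{d}\ge k^d/d!$, Proposition 5.1 requires at least $\bar wk^{d-1}/(4\,d!)$ dual vectors. □

**Corollary 5.2.** *For every $d$ there is an instance satisfying (A1)–(A4), of encoding size polynomial in $d$, on which Algorithm 1 of [15] takes at least $2^{d-1}/(d(d+1))$ iterations, whichever optimal solutions of the master problems and subproblems are chosen.*

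*Proof.* Take $k=d$ and $L=1$ in Proposition 5.1. The algorithm generates at most $S\le d(d+1)$ dual vectors per iteration and stops only when its master problem has the value $z^*$. By then it must have generated at least $\binom{2d-1}{d}\ge2^{d-1}$ of them. □

The argument concerns only the final master problem. It therefore applies equally to the regularized variant in [15], which removes its penalty term before terminating.

# 6 Conclusions

We have studied the size of the master problems that prove lower bounds for the minimum risk problem under (A1)–(A4). Every irredundant exact certificate has at most $2d\binom{\lceil w\rceil+d-1}{d}$ cuts (Proposition 3.1). For fixed $d$, a relative gap $\delta$ can be certified by $O(w\delta^{-(d-1)})$ cuts (Proposition 4.1). For $\delta\le1/2$, the smaller of these two bounds is attained, up to a factor depending only on $d$, by instances with equally likely scenarios and a random right-hand side (Proposition 5.1 and Corollary 5.1).

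The upper bounds describe how many cuts have to be retained, and an algorithm may generate more before it finds the right ones. In particular, we have not given an efficient procedure for constructing the certificate of Proposition 4.1. For $\delta>0$ our constants also differ by a factor $d^{O(d)}$, so the exact dependence on a growing first-stage dimension remains open.
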